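# The Complexity of Probabilistic Inverse Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic inverse optimal transport (PIOT) turns an observed coupling and a prior into a posterior distribution on cost matrices. The support of this posterior is well understood, but the cost of computing with it is not. We determine that cost, up to a logarithmic factor in the exponent, for the Dirichlet($\alpha$) prior on $n\times n$ costs with $\alpha<1$. It is governed by $m=\min\{n,(1-\alpha)n^2\}$. Under the randomized Exponential Time Hypothesis, sampling the posterior or estimating its mean to constant accuracy takes time $2^{\Omega(m)}$ once $m\gg\log n$. Both tasks are NP-hard already at $\alpha=1-n^{-2+\gamma}$, for any fixed $0<\gamma<2$. The Metropolis sampler proposed for PIOT needs $2^{\Omega(m)}$ steps unconditionally. Conversely, a new sampler based on random cuts runs in time $n^{O(1+m)}$.

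## 1 Introduction

Inverse optimal transport (IOT) asks which costs explain an observed coupling. Chiu, Wang and Shafto (2022) showed that, with entropic regularization, these costs form an affine set determined by the cross ratios of the coupling. They put a prior on the whole cost matrix and explore the posterior with a Metropolis chain, MetroMC, whose steps take linear time. Their basic cost prior, $\mathbf P_1$, is a Dirichlet distribution.

Their framework allows general priors, while their experiments use Dirichlet parameters $\alpha\ge1$. In that range the posterior is log-concave and polynomial-time methods apply (Lovász and Vempala, 2007). Parameters below one express the belief that many pairings are cheap. We ask how far into this range efficient inference can be extended, by any algorithm.

We obtain: (1) couplings whose posteriors encode satisfiability, giving a lower bound exponential in $\min\{n,(1-\alpha)n^2\}$; (2) an unconditional bound of the same order for MetroMC, for every step size; (3) hardness under observation noise; (4) an algorithm that matches the lower bound up to a factor $\log n$ in the exponent. The transition from easy to hard therefore occurs at $1-\alpha=n^{-2+o(1)}$.

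**Notation:** $\log$ has base 2. Matrix norms, logarithms and exponentials are entrywise. A position $e=(i,j)$ in a matrix is called a cell. Throughout, $n\ge2$, $0<\alpha\le1$, and
$$\delta=1-\alpha,\qquad \kappa=\delta n^2,\qquad m=\min\{\kappa,n\},\qquad d=2n-2.$$

## 2 Background and Related Work

**The posterior.** Let $T$ be a positive $n\times n$ coupling, not necessarily normalized, and fix the regularization parameter at 1. By Propositions 3.2 and 3.3 of Chiu et al. (2022), the posterior under the symmetric prior $\mathbf P_1$ is supported on the polytope
$$P=\Big\{C\ge0:\ \sum_e c_e=1,\ \ c_{ij}=-\ln t_{ij}+a_i+b_j\text{ for some }a,b\in\mathbb R^n\Big\}.$$
Its density is
$$\pi_T(C)\propto\rho(C)^\delta,\qquad \rho(C)=\prod_e c_e^{-1}.$$
We call $T$ *admissible* if $P$ contains a positive matrix and $\rho^\delta$ is integrable over $P$. Then $\dim P=d$, and all volumes below are $d$-dimensional. We say that $T$ has *$L$ bits* if each $\ln t_{ij}$ is a ratio of $L$-bit integers.

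**MetroMC** proposes to add $a_i+b_j$ to each $c_{ij}$. Under $\mathbf P_1$, all but one of the $2n$ increments are independent centered Gaussians with a common variance. The remaining one is chosen so that $\sum a_i+\sum b_j=0$. The Metropolis rule decides acceptance.

**The randomized Exponential Time Hypothesis** (rETH) states that, for some $c_0>0$, no bounded-error randomized algorithm decides 3-SAT with $h$ clauses in time $O(2^{c_0h})$. The sparsification lemma makes this equivalent to the version that counts variables (Impagliazzo, Paturi and Zane, 2001).

**Uniform sampling.** We use the following result of Dyer, Frieze and Kannan (1991); see also Kannan, Lovász and Simonovits (1997). Given a full-dimensional rational polytope and $\epsilon>0$, one can sample within total variation $\epsilon$ of its uniform distribution. One can also estimate its volume within a factor $1\pm\epsilon$, with probability $1-\epsilon$. Both take time polynomial in the input size and $1/\epsilon$.

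**Related Work.** Stuart and Wolfram (2020) treat Bayesian IOT with structured costs by MCMC. Ma et al. (2020) and Bao, Li and Yang (2025) compute point estimates by optimization. We know of no earlier hardness result for the PIOT posterior, and of no running-time guarantee for it when $\alpha<1$.

The closest hardness result is due to Sontag and Roy (2011), who identified the role of $\alpha=1$ in latent Dirichlet allocation. They proved sampling NP-hard there for very small parameters. Talwar (2019) obtains hard continuous sampling problems by concentrating a density near the corners of a cube. We use the same idea. Here, however, the density is prescribed, and each factor may have an exponent of order only $n^{-2+o(1)}$.

Densities with boundary singularities are commonly treated by sector decomposition, as in tropical Monte Carlo (Borinsky, 2020; Borinsky et al., 2022). The number of sectors can be exponential in the dimension. We use a standard decomposition of this kind for a tail estimate only. The exponent in our running time is controlled by $\kappa$, however large the dimension is.

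## 3 Lower Bounds for Probabilistic Inverse Optimal Transport

**Definition 3.1.** A random matrix $\widehat C$ is an **$\epsilon$-sample** if it can be coupled with $C\sim\pi_T$ so that $\|\widehat C-C\|_1\le\epsilon$ with probability at least $1-\epsilon$. It is an **$\epsilon$-mean** if $\|\widehat C-\mathbb E_{\pi_T}C\|_1\le\epsilon$ with probability at least $2/3$.

Since $\|C\|_1=1$, these are relative errors. All proofs are given in Appendix A.

### 3.1 Exact observations

**Theorem 3.2.** *Let $\alpha=\alpha_n\in(0,1)$ be a nondecreasing sequence of rationals with denominators $n^{O(1)}$, computable in time $n^{O(1)}$. Consider computing an $\epsilon$-sample or an $\epsilon$-mean for admissible couplings with $n^3$ bits.*

*(a) For every fixed $\epsilon>0$, both tasks can be solved in time $n^{O(1+m)}$.*

*(b) Assume rETH and $m/\log n\to\infty$. For some $c>0$, neither task can be solved with $\epsilon=1/400$ in time $O(2^{cm})$.*

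*(c) Suppose $m\ge n^\gamma$ for a fixed $\gamma>0$ and all large $n$. Then both tasks are NP-hard under randomized reductions with $\epsilon=1/400$, even for couplings with $O(\log n)$ bits.*

**Remark 3.3.** For fixed $\alpha<1$, the complexity lies between $2^{\Omega(n)}$ and $2^{O(n\log n)}$. For $1-\alpha=O(n^{-2})$ it is polynomial. For $1-\alpha=\Theta(n^{-2}\log^2n)$ it is quasi-polynomial and, under rETH, not polynomial.

Parts (b) and (c) come from a single construction.

**Theorem 3.4.** *Let $\alpha$ be rational and let $\varphi$ be a 3-CNF formula with $h$ clauses, where $1\le h\le m/96$. There are a coupling $T_\varphi$, an integer $L=7\log n+O(1+h^3/\kappa)$, and a linear function $Y$ with $|Y(C)|\le64\|C\|_1$, for which the following holds. Every $T$ with $\|\ln T-\ln T_\varphi\|_\infty\le2^{-L}$ is admissible, and under $\pi_T$:*

- *if $\varphi$ is satisfiable, then $\mathbb EY\le0.3$ and $\Pr(Y\le0.3)\ge0.99$;*
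- *otherwise, $\mathbb EY\ge0.7$ and $\Pr(Y\ge0.7)\ge0.99$.*

*Both $\ln T_\varphi$ and $Y$ can be approximated in time polynomial in $n$, the size of $\alpha$, and the number of bits requested.*

**Why $\kappa$ appears.** One row shift affects only $n$ entries, with total exponent $\delta n$. This suggests that nothing should happen until $\delta\approx1/n$. But the cross ratios can make $P$ so thin that whole blocks of rows and columns must move together. With $k$ blocks, each block carries a total exponent of order $\kappa/k$. When this is a large constant, the block can be made to act as a binary variable. The posterior thus has room for about $\min\{\kappa,n\}$ such variables.

The same couplings obstruct MetroMC without any complexity assumption.

**Theorem 3.5.** *If $m\ge96$, there is an admissible coupling with $O(\log n)$ bits on which the total variation mixing time of MetroMC is at least $2^{m/256-39}$, for every proposal variance.*

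### 3.2 Noisy observations

For a noisy observation $T$, Chiu et al. (2022) define the posterior as the mixture of the $\pi_{T^*}$ over a noise distribution for $T^*$ given $T$.

**Corollary 3.6.** *Theorem 3.2(c) holds for this mixture under any noise distribution supported on $\|\ln T^*-\ln T\|_\infty\le n^{-8}$.*

## 4 Algorithm

**Theorem 4.1.** *Let $\alpha$ be rational with denominator $q$, let $T$ be admissible with $L$ bits, and put $N=n+L+q+1/\epsilon$. An $\epsilon$-sample and an $\epsilon$-mean can be computed in time $N^{O(1+m)}$.*

Write $\pi=\pi_T$. The difficulty is that $\pi$ may concentrate on an exponentially small part of $P$, which uniform draws would miss. We first limit how small this part can be. For a face $F$ of $P$, let $z(F)$ count the entries that vanish identically on $F$.

**Proposition 4.2.** *Suppose $P$ contains a positive matrix. Then $T$ is admissible if and only if $\delta z(F)<d-\dim F$ for every nonempty proper face $F$. In that case $\pi(\rho>2^B)\le\epsilon$ for an explicit integer $B=N^{O(1)}$.*

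Call $C\in P$ *regular* if $\rho(C)\le2^B$ and no entry of $C$ is a power of two. No entry is constant on $P$, so regular matrices have posterior probability at least $1-\epsilon$.

**Random cuts.** Put $K=\max\{1,\lceil\kappa\rceil\}$. Let $\tau_0$ and $\tau_1$ be the least powers of two with $\tau_0\ge2\log(2d)$ and $\tau_1\ge\max\{B,\tau_0\}$. Put $\nu=1+\log\tau_1$. For a polytope $Q\subseteq P$ of positive volume, let $M_e(Q)$ be $\max_Qc_e$, rounded up to a power of two.

> **Algorithm 1: RandomCut**
>
> 1. Set $Q\leftarrow P$ and $\tau\leftarrow\tau_1$.
> 2. While $\tau\ge\tau_0$:
>    - Draw $j\in\{0,1,2,\dots\}$ with probability $2^{-j-1}$.
>    - If the values of $j$ drawn so far sum to more than $20K\nu$, output $P$ and stop.
>    - If $j=0$, set $\tau\leftarrow\tau/2$.
>    - Otherwise draw a uniform cell $e$ and set $Q\leftarrow Q\cap\{c_e\le2^{-j\tau}M_e(Q)\}$.
>    - If $\operatorname{vol}Q=0$, output $P$ and stop.
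> 3. Output $Q$.

Say that $Q$ **$\Lambda$-covers** $C$ if $C\in Q$ and $\pi(C)\operatorname{vol}Q\le\Lambda$. The uniform density on $Q$ is then at least $\pi(C)/\Lambda$ at $C$. RandomCut never evaluates $\pi$, yet it has a chance of covering any given regular matrix.

**Lemma 4.3.** *For each regular $C$, the output of RandomCut $(2d)^{8K}$-covers $C$ with probability at least $p_0=n^{-2}2^{-46K\nu}=N^{-O(K)}$.*

**Resampling.** We finish with sampling/importance resampling (Rubin, 1988). Given polytopes $Q_1,\dots,Q_H\subseteq P$, let $g$ be the average of their uniform densities. Draw $Z$ independent points from $g$, and return one with probability proportional to $\rho^\delta/g$.

**Lemma 4.4.** *Let $U$ be the set of matrices that no $Q_i$ $\Lambda$-covers. If $Z\ge H\Lambda/\epsilon$, the output is within total variation $\pi(U)+\epsilon$ of $\pi$.*

**Remark 4.5.** The bound $N^{O(1+\kappa)}$ uses no property of cross ratios. It applies to a symmetric Dirichlet distribution conditioned on any rational linear equations, including those of rectangular couplings. There $\kappa$ is $\delta$ times the number of coordinates, and $N$ includes the size of the equations.

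## 5 Conclusion

Under the Dirichlet cost prior, efficient PIOT extends below $\alpha=1$ by a margin of $n^{-2+o(1)}$ and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no further. The bounds concern worst-case couplings and do not address couplings generated from the prior. They leave a factor $\log n$ in the exponent. In particular, we do not know whether polynomial time is possible when $1\ll\kappa=O(\log n)$.

## Appendix A. Construction and Proofs

### A.1 Proof of Theorem 3.2

Part (a) follows from Theorem 4.1.

For (b) and (c), round $\ln T_\varphi$ to accuracy $2^{-L-1}$. An error of $1/400$ in $\|\cdot\|_1$ changes $Y$ by at most $0.16$. By Theorem 3.4, comparing $Y(\widehat C)$ with $1/2$ decides $\varphi$ with probability at least $2/3$, for either task.

For (b), take the least $n$ with $m_n\ge96h$. Since $\alpha_n$ is nondecreasing, $m_n\le4m_{n-1}<384h$. The hypothesis gives $n=2^{o(h)}$, and the coupling has $O(n^2)$ bits. A running time $O(2^{cm})$ would therefore decide $\varphi$ in time $2^{384ch+o(h)}$. This contradicts rETH when $384c<c_0$.

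For (c), take $n$ polynomial in $h$ with $m\ge96h^3$. Then $L=7\log n+O(1)$. ∎

### A.2 Proof of Theorem 3.4

**The discrete problem.** Start with the classical graph of $\varphi$ (Karp, 1972). It has a triangle for each clause and an edge between any two contradictory literals. It has an independent set of size $h$ exactly when $\varphi$ is satisfiable.

Add an independent set $I$ of $h$ new vertices, join each of them to every old vertex, and fix $u_*\in I$. Number the vertices $1,\dots,k$, where $k=4h$. Identifying $x\in\{0,1\}^k$ with a vertex set, put
$$V(x)=-2(|x|-h)^2-2\,\#\{\text{edges inside }x\}-x_{u_*}.$$
We have $V(x)\ge-1$ only for independent sets of size $h$. Such a set either avoids $I$ and has value $0$, or equals $I$ and has value $-1$. Thus every maximizer avoids $I$ if $\varphi$ is satisfiable, and $I$ is the only maximizer otherwise.

Using $-2x_ux_v=\mathbf 1[x_u\ne x_v]-x_u-x_v$, we obtain
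$$V(x)=\sum_{u<v}w_{uv}\mathbf 1[x_u\ne x_v]-\sum_ug_ux_u-2h^2.\tag{1}$$
Here $w_{uv}$ is 3 on edges and 2 on non-edges, and $g_u=k+\deg u+\mathbf 1[u=u_*]\le2k$.

**Parameters.** Put
$$s=\lfloor n/(2k)\rfloor,\quad s_0=n-ks,\quad J=\delta s^2,\quad W=\delta(ss_0-1),\quad\beta=15k+J,\quad R=\beta/J.$$
Since $k\le m/24$, we have $s\ge n/(4k)$ and $s_0\ge n/2\ge ks$. Hence
$$2\le W\le n^2,\qquad W\ge(k-1)J,\qquad J\ge\frac{\kappa}{16k^2},\qquad1\le R\le1+\frac{240k^3}{\kappa}.\tag{2}$$
Define
$$\omega_{uv}=2^{-Rw_{uv}},\qquad\theta=\frac{2^{-3R-14}}{n^2},\qquad\sigma=\frac{\theta\,2^{-6R}}{100n^3},$$
$$\theta_{u,1}=\theta,\qquad\theta_{u,0}=\theta\,2^{-\beta g_u/(W-\alpha)}.$$
By (2), $\beta g_u/(W-\alpha)\le4k\beta/W\le6R$. Therefore
$$100n^3\sigma\le\theta_{u,0}\le\theta\le\omega_{uv}/2\le1/8.\tag{3}$$

**The coupling.** Index rows and columns by $0,\dots,n-1$. Partition the indices into blocks $B_0,\dots,B_k$ with $u\in B_u$, $|B_0|=s_0$, and $|B_u|=s$ for $u\ge1$. Form a tree with parents $p(u)=0$ for $1\le u\le k$ and $p(i)=u$ for $i\in B_u\setminus\{u\}$.

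Call the cells $(i,i)$, $(i,p(i))$ and $(p(i),i)$ *structural*. Set $\gamma_{ii}=\sigma$, set $\gamma_{0u}=1$ for $1\le u\le k$, and set $\gamma_e=2\sigma$ on the other structural cells. On a nonstructural cell with $i\in B_u$ and $j\in B_v$, set
$$\gamma_{ij}=\begin{cases}1&u=v,\\ \theta_{u,0}&v=0\ne u,\\ 1+\theta_{v,1}&u=0\ne v,\\ (1-\omega_{uv})^{-1/2}&\text{otherwise.}\end{cases}$$
Let $S=\sum_e\gamma_e\le2n^2$, and define
$$T_\varphi=\big(e^{-\gamma_{ij}/S}\big),\qquad L=\lceil9R+7\log n+24\rceil.$$
Then $S2^{-L}\le\sigma/4$. The bound on $L$ follows from (2). The formulas are computable in polynomial time because $R=O(n^2)$.

Fix any $T$ as in the theorem, and write $X=SC$ for $C\in P$.

**Lemma A.1.** *$T$ is admissible. There is a map $P\to[0,1]^k$, $C\mapsto\xi$, such that, with $\xi_0=0$,*
$$|X_{ij}-(\gamma_{ij}+\xi_u-\xi_v)|\le20n\sigma\qquad(i\in B_u,\ j\in B_v).\tag{4}$$
*The posterior density of $\xi$ is proportional to $\chi\psi$, where $1\le\chi\le2$ and*
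$$\psi(\xi)=\prod_{u=1}^k\frac{(\xi_u(1-\xi_u))^{-\delta}}{(\theta_{u,0}+\xi_u)^W(\theta_{u,1}+1-\xi_u)^W}\prod_{1\le u<v\le k}\big(1-(1-\omega_{uv})(\xi_u-\xi_v)^2\big)^{-J}.$$

*Proof.* Put $\gamma'_{ij}=-S\ln t_{ij}$, so that $|\gamma'_{ij}-\gamma_{ij}|\le\sigma/4$. In terms of the diagonal entries $y_j=X_{jj}$, the cross-ratio equations read
$$X_{ij}=\gamma'_{ij}+a_i-a_j+y_j-\gamma'_{jj},\qquad a_0=0.\tag{5}$$
The condition $\sum X_{ij}=S$ becomes
$$\sum_jy_j=\sum_j\gamma'_{jj}-\frac1n\sum_e(\gamma'_e-\gamma_e),$$
and the right side lies in $[n\sigma/2,3n\sigma/2]$. The $y_j$, subject to this sum, and the entries $X_{i,p(i)}$ for $i\ge1$ are affine coordinates on the solution set.

By (5), with $p=p(i)$,
$$X_{ip}+X_{pi}=\lambda_i(y):=\gamma'_{ip}+\gamma'_{pi}-\gamma'_{ii}-\gamma'_{pp}+y_i+y_p.$$
For $y\ge0$ we have $|\lambda_i-1|\le2n\sigma$ when $i\le k$, and $\sigma\le\lambda_i\le2n\sigma$ when $i>k$. So the structural entries are nonnegative exactly when $y\ge0$ and $X_{i,p(i)}=\xi_i\lambda_i(y)$ with all $\xi_i\in[0,1]$. Take $\xi=(\xi_1,\dots,\xi_k)$.

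Under these conditions, (5) shows that $a_i-a_{p(i)}$ is within $2n\sigma$ of $X_{i,p(i)}$. It is therefore within $4n\sigma$ of $\xi_i$ if $i\le k$, and of $0$ if $i>k$. The tree has depth two, so $|a_i-\xi_u|\le8n\sigma$ for $i\in B_u$. Substituting into (5) gives (4).

On a nonstructural cell, $\gamma_{ij}+\xi_u-\xi_v\ge100n^3\sigma$. This follows from (3) and $(1-\omega)^{-1/2}\ge1+\omega/2$. The approximation (4) thus has relative error at most $1/(5n^2)$ there. In particular these entries are positive, so the structural constraints alone define $P$, and $P$ contains a positive matrix.

The structural factors of $\rho^\delta$, multiplied by the Jacobian $\prod\lambda_i$, are proportional to
$$\prod_jy_j^{-\delta}\prod_{i=1}^{n-1}\lambda_i(y)^{1-2\delta}\big(\xi_i(1-\xi_i)\big)^{-\delta}.$$
This is integrable, and it factors over $y,\xi_1,\dots,\xi_{n-1}$. The nonstructural factors give $\prod(\gamma_{ij}+\xi_u-\xi_v)^{-\delta}$, up to a constant and a factor in $[0.8,1.25]$.

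Each of $B_u\times B_0$ and $B_0\times B_u$ has $ss_0-1$ nonstructural cells. Each $B_u\times B_v$ with distinct $u,v\ge1$ has $s^2$. Collecting these factors and integrating out $y$ and $\xi_{k+1},\dots,\xi_{n-1}$ proves the lemma. ∎

**Lemma A.2.** *Let $N_x=\{\|\xi-x\|_\infty\le1/4\}$. For each maximizer $x$ of $V$, $\pi_T(N_x)\ge2^{-12k}$. The union of these boxes has probability at least $1-2^{-3k-J}$.*

*Proof.* Fix any $x\in\{0,1\}^k$. Put $r_u=|\xi_u-x_u|$ and $\theta_u=\theta_{u,x_u}$, and work in the subcube where all $r_u\le1/2$. Define
$$\Pi=\prod_{u<v,\ x_u\ne x_v}\omega_{uv}^{-J},\qquad\mu_u=\frac{\theta_u^{\alpha-W}}{\alpha W^\alpha}.$$
We have $\omega_{uv}^{-J}=2^{\beta w_{uv}}$ and $\theta_u^{\alpha-W}=\theta^{\alpha-W}2^{\beta g_u(1-x_u)}$. By (1),
$$\Pi\prod_u\mu_u=A\,2^{\beta V(x)},$$
with $A$ independent of $x$.

Let $\Delta=1-(1-\omega_{uv})(\xi_u-\xi_v)^2$. If $x_u=x_v$, then
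$$(1-r_u)(1-r_v)\le\Delta\le1.$$
If $x_u\ne x_v$, then $|\xi_u-\xi_v|=1-r_u-r_v$, and (3) gives
$$\omega_{uv}\le\Delta\le\omega_{uv}+2r_u+2r_v\le\omega_{uv}(1+r_u/\theta_u)(1+r_v/\theta_v).$$
Now use $(k-1)J\le W$, $\delta\le W$ and $(1+\theta)^W\le e$. These yield
$$\Pi\prod_u\frac{e^{-1}r_u^{-\delta}}{\theta_u^W(1+r_u/\theta_u)^{2W}}\ \le\ \psi\ \le\ \Pi\prod_u\frac{r_u^{-\delta}}{\big((\theta_u+r_u)(1-r_u)^3\big)^W}.\tag{6}$$

Integrating the left side over $r_u\le\theta_u/W$ shows that $N_x$ has $\psi$-mass at least $e^{-3k}A2^{\beta V(x)}$.

On the right side,
$$(\theta_u+r)(1-r)^3\ge\theta_u(1-3r)+r/8\ge\theta_u+r/16.$$
Splitting the range at $1/W$ gives
$$\int_0^\infty r^{\alpha-1}(1+r)^{-W}dr\le\frac{W^{-\alpha}}\alpha+\frac{W^{1-\alpha}}{W-1}\le\frac{3}{\alpha W^\alpha}.$$
So the $u$-th factor on the right of (6) has integral at most $48\mu_u$. The subcube therefore has $\psi$-mass at most $48^kA2^{\beta V(x)}$.

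Over $[1/4,1/2]$, the same factor has integral at most $64^W$. Since $\mu_u\ge\theta^{1-W}/W$,
$$64^W/\mu_u\le W64^W\theta^{W-1}\le(2^{14}\theta)^{W/2}\le2^{-RW}\le2^{-\beta}.$$
Hence the part of the subcube outside $N_x$ has $\psi$-mass at most $k2^{-\beta}48^kA2^{\beta V(x)}$.

Now sum over the $2^k$ subcubes. Recall that $V$ is integer-valued, $48e^3<2^{10}$, and $1\le\chi\le2$. The complement of the maximizing boxes has probability at most
$$2k\,2^{11k-\beta}=2k\,2^{-4k-J}\le2^{-3k-J}.$$
Each maximizing box has probability at least $2^{-11k-1}$. ∎

**Reading off the answer.** Let $Y(C)$ be the average of $Sc_{ij}$ over $i\in\bigcup_{u\in I}B_u$ and $j\in B_0$. There are $hss_0\ge n^2/32$ such cells, so $|Y(C)|\le64\|C\|_1$.

By (4), $Y$ is within $\theta+20n\sigma<0.01$ of $h^{-1}\sum_{u\in I}\xi_u$, which lies in $[0,1]$. By Lemma A.2, with probability at least $1-2^{-12}$ this average is at most $1/4$ if $\varphi$ is satisfiable, and at least $3/4$ otherwise. This proves Theorem 3.4. ∎

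### A.3 Proof of Theorem 3.5

Apply the construction to one clause with three distinct variables, and round $\ln T_\varphi$. Rationality of $\alpha$ was needed only for computability. Here $k=4$, $L=O(\log n)$ and $J\ge\kappa/256$. There are three maximizers, with disjoint boxes. One of them satisfies $2^{-48}\le\pi_T(N_x)\le1/2$.

By (4), a move from $N_x$ to another box changes one of the four entries $X_{u0}$ by at least $1/4$. It changes every diagonal entry by at most $3n\sigma/2$. Let $\zeta$ be the standard deviation of the independent increments, on the scale of $X$.

- If $\zeta\le n^{-2}$, the proposed change in $X_{u0}$ has variance at most $2n\zeta^2$. The first requirement then has probability at most $8e^{-n^3/64}\le2^{-n}$.
- If $\zeta>n^{-2}$, use the $n-1$ diagonal changes that are independent $\mathcal N(0,2\zeta^2)$ variables. Each meets the second requirement with probability at most $n^3\sigma\le1/100$. All do so with probability at most $2^{-n}$.

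Start the chain from $\pi_T$ conditioned on $N_x$. By stationarity, its law is always at most $\pi_T/\pi_T(N_x)$. By Lemma A.2, the probability of leaving $N_x$ at any given step is thus at most
$$2^{48}2^{-12-J}+2^{-n}\le2^{37-m/256}.$$
To come within total variation $1/4$ of $\pi_T$, the chain must leave $N_x$ with probability at least $1/4$. This takes at least $2^{m/256-39}$ steps. ∎

### A.4 Proof of Corollary 3.6

In the reduction for Theorem 3.2(c), $L=7\log n+O(1)$. For large $n$, every $T^*$ in the support of the noise therefore satisfies the hypothesis of Theorem 3.4. The conclusions of that theorem are preserved under mixtures. ∎

### A.5 Proof of Theorem 4.1

We use Proposition 4.2 and Lemmas 4.3 and 4.4, which are proved below.

**The case $\kappa\le n$.** Run RandomCut $H=\lceil1/(\epsilon p_0)\rceil$ times and take $\Lambda=(2d)^{8K}$. Each regular matrix is left uncovered with probability at most $(1-p_0)^H\le\epsilon$. Hence $\mathbb E\,\pi(U)\le2\epsilon$.

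Each run makes $O(K\nu)$ cuts. All constraint normals come from a fixed set. By Cramer's rule, each cut therefore increases the bit length of the thresholds by at most an additive $N^{O(1)}$. A run takes polynomial time by linear programming.

**The case $\kappa>n$.** Subdivide $P$ by the hyperplanes $c_e=(1-n^{-2})^i$ for $0\le i\le n^2B$. These $N^{O(1)}$ hyperplanes create $N^{O(d)}$ full-dimensional regions. They can be listed in time $N^{O(d)}$ by inserting the hyperplanes one at a time.

A regular matrix has all entries at least $2^{-B}$. It therefore lies in a region on which $\pi$ varies by a factor at most $(1-n^{-2})^{-n^2}\le4$. This region 4-covers it, so $\pi(U)\le\epsilon$.

**Sampling.** In both cases, Lemma 4.4 gives total variation error at most $3\epsilon$ with $Z=N^{O(1+m)}$ draws. Use uniform samples with error $\epsilon/Z$, and volume estimates with error and failure probability $\epsilon/H$. With probability at least $1-\epsilon$, all weights are then correct within a factor $1\pm\epsilon$. The additional error is $O(\epsilon)$.

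Each $Q_i$ is bounded and contains a ball of radius $2^{-N^{O(1)}}$. Except with probability $\epsilon$, all draws thus stay at distance $2^{-N^{O(1)}}$ from every hyperplane involved. Polynomially many bits therefore suffice for the membership tests and the weights.

**The mean.** Any random point of the simplex satisfies $\sum_e\sqrt{\operatorname{Var}c_e}\le\sum_e\sqrt{\mathbb Ec_e}\le n$. The average of $\lceil n^2/\epsilon^2\rceil$ independent outputs thus has expected error $O(\epsilon)$. Apply Markov's inequality and rescale $\epsilon$. ∎

### A.6 Proof of Proposition 4.2

Take the barycentric subdivision of $P$. Its simplices correspond to flags of faces $F_0\subset\dots\subset F_d=P$. Let $C^{(i)}$ be the average of the vertices of $F_i$. The points of the simplex are
$$C=\sum_{i=0}^d(u_i-u_{i+1})C^{(i)},\qquad1=u_0\ge u_1\ge\dots\ge u_{d+1}=0.$$

The polytope has at most $2^{n^2}$ vertices. By Cramer's rule, every nonzero entry of every $C^{(i)}$ is at least an explicit $\eta=2^{-N^{O(1)}}$. Let $i(e)$ be the least $i$ for which $c_e$ does not vanish on $F_i$. Then
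$$\eta\,u_{i(e)}\le c_e\le u_{i(e)}.$$

Substitute $u_i=v_1\cdots v_i$ with $v\in[0,1]^d$. The Jacobian is $\prod_iv_i^{d-i}$, and $\prod_eu_{i(e)}=\prod_iv_i^{z(F_{i-1})}$. So for $t\ge0$, the average of $\rho^t$ over the simplex equals
$$d!\prod_{i=1}^d\int_0^1v^{\,d-i-tz(F_{i-1})}\,dv,$$
up to a factor in $[1,\eta^{-tn^2}]$. This is finite exactly when $tz(F)<d-\dim F$ for every proper face in the flag. Taking $t=\delta$ proves the criterion.

If $T$ is admissible, each difference $d-\dim F-\delta z(F)$ is at least $1/q$. Put $t_0=1/(2qn^2)$. The average of $\rho^{\delta+t_0}$ over $P$ is then at most
$$2^{B_0}:=\eta^{-2n^2}d!\,(2q)^d.$$
Since $\rho\ge1$, it follows that $\mathbb E_\pi\rho^{t_0}\le2^{B_0}$. Markov's inequality gives the claim with $B=\lceil(B_0+\log(1/\epsilon))/t_0\rceil$. ∎

### A.7 Proof of Lemma 4.3

Fix a regular $C$. For a polytope $Q\ni C$ of positive volume, define
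$$D(Q)=\log\big(\pi(C)\operatorname{vol}Q\big),\qquad f_e=\log\frac{M_e(Q)}{c_e}\ge0,\qquad\bar f=n^{-2}\sum_ef_e.$$
Since $\rho\ge1$ on $P$, we have $D(P)\le\delta B\le\tau_1$. We need two estimates.

First, $\pi\ge\pi(C)2^{-\kappa\bar f}$ everywhere on $Q$. Integrating over $Q$ gives
$$D(Q)\le K\bar f.\tag{7}$$

Second, let $C'$ maximize $c_e$ on $Q$, and let $0<t<1$. The set $tC'+(1-t)Q$ lies in $Q\cap\{c_e\ge t\max_Qc_e\}$. So the part of $Q$ where $c_e\le t\max_Qc_e$ has relative volume at most $1-(1-t)^d\le dt$. A cut with parameter $j\ge1$ therefore multiplies the volume by at most $2d\,2^{-j\tau}\le2^{-j\tau/2}$. Consequently,
$$\text{a cut that keeps }C\text{ lowers }D\text{ by at least }j\tau/2.\tag{8}$$

A *stage* consists of the steps with a given $\tau$, and there are at most $\nu$ stages. We specify favorable moves that keep $C\in Q$ and maintain $D\le4K\tau$.

If $D\le2K\tau$, the favorable move is $j=0$. It has probability $1/2$ and ends the stage.

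Otherwise (7) gives $\bar f>2\tau$. Let $p_j$ be the fraction of cells with $f_e\ge j\tau$. Since $\bar f/\tau\le1+\sum_{j\ge1}p_j$, some $j\ge1$ has $p_j>2^{-j}$. Take the least such $j$.

- If $j<8K$, the favorable move draws this $j$ and any cell with $f_e\ge j\tau$. Its probability is at least $2^{-2j-1}\ge8^{-j}$. Call such a move *ordinary*.
- If $j\ge8K$, the favorable move draws the value $8K$ and a cell with $f_e\ge8K\tau$. Its probability is at least $2^{-8K-1}n^{-2}$. By (8) it makes $D\le0$, so it occurs at most once in the run.

By (8), the ordinary moves of a stage, excluding the last, have values of $j$ summing to less than $4K$. Including the last, the sum is less than $12K$. A favorable run thus never exceeds the limit $20K\nu$. Its polytopes have positive volume, because the regular matrix $C$ satisfies every constraint strictly.

Along any favorable run, the product of the probability bounds above is at least
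$$2^{-(36K+1)\nu}\,2^{-8K-1}n^{-2}\ge p_0.$$
Backward induction on the finite tree of favorable runs shows that their total probability is at least $p_0$. Each such run ends with $C\in Q$ and $D(Q)\le2K\tau_0\le8K\log(2d)$. ∎

### A.8 Proof of Lemma 4.4

Put $w=\pi/g$ on the support of $g$. Then $\mathbb E_gw\le1$, and $w\le H\Lambda$ outside $U$. For $C\notin U$, Jensen's inequality bounds the output density from below:
$$Z\,g(C)\,\mathbb E\,\frac{w(C)}{w(C)+\sum_{i=2}^Zw(C_i)}\ \ge\ \frac{Z\,\pi(C)}{H\Lambda+Z}\ \ge\ (1-\epsilon)\pi(C).$$
The total variation distance is therefore at most $\pi(U)+\epsilon$. ∎
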